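\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[margin=3.5cm]{geometry}

\newcommand{\Kh}{\mathcal{K}h}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\Until}{\mathbin{\mathsf{U}}}
\newcommand{\last}{\mathsf{end}}
\newcommand{\halt}{\mathsf{stop}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\dom}{\mathrm{dom}\,}
\newcommand{\poly}{\mathrm{poly}}
\renewcommand{\phi}{\varphi}

\title{The Single-Agent Logic of Knowing How with Temporal Goals Is Decidable on Finite Ability Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study a single-agent logic in which plans may branch on observations and run forever, goals are temporal formulas, and ``knowing how'' and ``knowing that'' can be nested freely. The agent has perfect recall, and her set of actions is part of the model. This logic lacks the finite model property. We prove that validity on finite ability maps is nevertheless decidable, and in fact 3EXPTIME-complete. It is also decidable on finite maps without observations, where all plans are linear. Finally we consider unnested laws that derive one ability from other abilities and background knowledge. Every such law that is valid on finite maps is realized by a single controller, which calls the given plans as black boxes. The controller must be told a bound $N$ on the size of the map and the plans, and it uses $O(\log N)$ bits of memory.
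\end{abstract}

\section{Introduction}

\subsection{Background: beyond final states}

Wang \cite{W15} reads ``the agent knows how to achieve $\phi$ given $\psi$'' as the existence of one sequence of actions that cannot fail to lead from $\psi$-states to $\phi$-states of a transition system, the agent's \emph{ability map}. His completeness theorem traces all reasoning about such knowledge, apart from the laws of the universal modality, to two operations: doing nothing, and running one plan after another. The logic has the finite model property \cite{W18}, and its satisfiability problem is NP-complete \cite{ABCCDF26}.

Among the extensions proposed at the end of \cite{W15} are a local operator for ``knowing that'', conditional and iterated plans, and goals that have to be maintained. Later work has added constraints on the intermediate states of a finite plan \cite{LW17}, strategies \cite{FHLW17}, and knowledge-based programs \cite{LW21a}, also over finite models with perfect recall \cite{LW21b}. In these logics a plan is still supposed to terminate. They cannot say that the agent knows how to answer every request, or how to keep a system stable from some time on.

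For arbitrary temporal goals, the closest results concern neighbouring logics. Satisfiability is decidable for the temporal logic of one agent's knowledge under perfect recall \cite{HV89}, which has no plans, and for $\mathrm{ATL}^*$ \cite{Sch08}, which has no uncertainty. Here we combine plans, uncertainty and temporal goals, and determine what is valid on \emph{finite} maps, the usual setting of automated planning.

\subsection{Knowing how on finite maps}

With temporal goals, finiteness becomes a source of know-how. Read $\F$ as ``eventually'', $\G$ as ``always'', and $\last$ as ``the plan stops now''.

\begin{example}\label{ex}
Both maps below have one action. The agent observes nothing and may start anywhere.
\[
\cdots\to 3\to 2\to 1\to (0{:}\,p)\circlearrowleft
\qquad\qquad
\circlearrowright(s{:}\,p)\to t\to (u{:}\,p)\circlearrowleft
\]
Consider the principles
\begin{align}
\Kh(\top,\F p)&\to\Kh(\top,\F p\land\F\last),\label{wait}\\
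\Kh(\top,\F\G p)&\to\Kh(\top,\F(\last\land p)).\label{settle}
\end{align}
Principle (\ref{wait}) fails on the left map. It holds on every finite map, because K\"onig's lemma bounds the time until $p$ occurs, so the agent can stop after waiting long enough. Principle (\ref{settle}) seems to admit the same argument, but it fails on the finite map on the right: whenever the agent stops, she may be at $t$.
\end{example}

Thus a decision procedure for arbitrary maps would not settle the finite case. It is not even evident that the formulas valid on finite maps are recursively enumerable. We prove the following.
\begin{itemize}
\item Validity on finite maps is 3EXPTIME-complete for the whole language. A formula with a finite model has one of triply exponential size (Theorem~\ref{main}).
\item Validity is decidable on finite maps without observations, where plans are linear as in \cite{W15} (Theorem~\ref{blind}).
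\item Suppose an unnested law derives an ability from other abilities and background knowledge. If it is valid on finite maps, the derived plan can be assembled from the given ones by one fixed controller with counters, which needs only a size bound (Theorem~\ref{uniform}).
\end{itemize}
The last result extends the compositional picture of \cite{W15} to these laws: sequencing has to be supplemented by branching, looping and counting, and these suffice.

Throughout there is one agent, who remembers all her actions and observations. There are no probabilities, and the set of actions may vary with the map.

\subsection{Basic ideas behind the proof}

We let a player called Builder construct a model step by step, while an opponent asks him to justify his claims. The hard claims are those of \emph{not} knowing how. Against every plan, Builder must keep a failing execution possible, without knowing which of the current candidates will fail in the long run. He cannot keep them all. In a finite map, every limit of possible executions is again possible, and such a limit may violate one of his positive claims.

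In a finite model, however, all executions meet their obligations within a common bound $N$, in a sense made precise below. We show that Builder can then select executions as he goes along, so that a failing one survives and no harmful limit appears. The number of possibilities he keeps at any time is \emph{independent of $N$}. The unknown bound therefore disappears from the rules of the game, and a finite-memory winning strategy yields a finite model.

Several ingredients are borrowed. The link between finite models and bounded parity conditions appears in \cite{Boj02}. Removing an unknown bound by an $\omega$-regular game, and the scores we use to do so, come from Boja\'nczyk \cite{Boj15} and Colcombet and L\"oding \cite{CL08}. Our selection procedure adds such scores to Safra's trees \cite{Saf88}. It is a form of history-determinization of cost automata; see \cite{CF16} for finite words, and \cite{BOW14} for its role on infinite structures. We prove the version we need directly. Giving each obligation its own branch of a model is as in \cite{Sch08}.

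Section~2 gives the logic and the proofs, and Section~3 lists open questions.

\section{The logic}

\subsection{Language and semantics}

\begin{definition}
Formulas $\phi$ and goals $\alpha$ are given by
\[
\phi::=\top\mid p\mid\neg\phi\mid\phi\land\phi\mid\A\alpha\mid\Kh(\phi,\alpha),
\qquad
\alpha::=\phi\mid\neg\alpha\mid\alpha\land\alpha\mid\X\alpha\mid\alpha\Until\alpha .
\]
We put $\F\alpha:=\top\Until\alpha$, $\G\alpha:=\neg\F\neg\alpha$, $\last:=\neg\X\top$ and $\K\phi:=\Kh(\neg\phi,\bot)$.
\end{definition}

\begin{definition}
An \emph{ability map} $\M=(S,\Sigma,R,O,E,V)$ consists of states $S$, actions $\Sigma$, relations $R_a\subseteq S\times S$ for $a\in\Sigma$, an observation function $O$ on $S$, a non-empty set $E\subseteq S$ of initial states, and a valuation $V$. It is \emph{finite} if $S$ and $\Sigma$ are finite, and \emph{blind} if $O$ is constant.

A \emph{run} is a finite or infinite sequence $s_0a_0s_1\dots$ with $s_0\in E$ and $(s_j,s_{j+1})\in R_{a_j}$. Finite runs end in a state and are called \emph{histories}. The \emph{view} of a history is obtained by replacing each state by its observation. We write $h\sim h'$ if $h$ and $h'$ have the same view.
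\end{definition}

A \emph{plan} is a function $\pi$ from views to $\Sigma\cup\{\halt\}$. A run \emph{follows $\pi$ from $h$} if it extends $h$ and every action after $h$ is the one prescribed by $\pi$. It is an \emph{execution} of $\pi$ from $h$ if, in addition, it is infinite or $\pi$ prescribes $\halt$ at its end. The plan is \emph{strongly executable} at $h$ if, at every history that follows $\pi$ from $h$, it prescribes either $\halt$ or an action with a successor at the last state.

\begin{definition}
Formulas are evaluated at histories. A letter is evaluated at the last state, and Boolean connectives are classical. For a history $h$ with $j$ steps:
\begin{itemize}
\item $h\vDash\A\alpha$ iff $\alpha$ holds at position $j$ of every finite or infinite run extending $h$, including $h$ itself;
\item $h\vDash\Kh(\psi,\alpha)$ iff there is a plan $\pi$, called a \emph{witness}, such that for all $h'\sim h$ with $h'\vDash\psi$, the plan is strongly executable at $h'$ and $\alpha$ holds at position $j$ of all its executions from $h'$.
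\end{itemize}
Goals are evaluated as in linear temporal logic (LTL). A formula holds at a position if it holds at the history ending there, and $\X\alpha$ requires a next position to exist. Satisfiability and validity refer to one-state histories.
\end{definition}

A strongly executable plan has an execution, so $\K\phi$ holds at $h$ iff $\phi$ holds at all $h'\sim h$. On a blind map a plan is just a finite or infinite sequence of actions. If also $E=S$, and $\psi,\phi$ are Boolean, then $\Kh(\psi,\F(\last\land\phi))$ at a one-state history is the modality of \cite{W15}.

We use the following standard facts; see \cite{GTW02} for an exposition.
\begin{description}
\item[(S1)] An LTL formula of size $n$ has a nondeterministic automaton with $2^{O(n)}$ states, using final states on finite words and B\"uchi acceptance on infinite words \cite{VW94,DV13}. A B\"uchi automaton with $n$ states has an equivalent deterministic parity automaton with $2^{\poly(n)}$ states and $O(n)$ priorities.
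\item[(S2)] A game on a finite graph with an $\omega$-regular winning condition is won by one of the players with finite memory \cite{BL69}. For parity conditions no memory is needed. Given $2^{\poly(n)}$ positions and a conjunction of two parity conditions with $\poly(n)$ priorities, the winner and a winning strategy of size $2^{\poly(n)}$ can be computed in time $2^{\poly(n)}$.
\item[(S3)] Emptiness of alternating parity automata on infinite trees is decidable. If such an automaton accepts a tree, it accepts one generated by a finite automaton.
\end{description}

\subsection{Thinning out possibilities}

Let $Q$ be a finite set of states. Each has a \emph{priority} in $\{0,\dots,r\}$, and some are \emph{accepting}. A \emph{layered graph} over $Q$ has finite layers $L_0,L_1,\dots$ of vertices. Each vertex carries a state, and edges lead from one layer to the next. Its paths are called \emph{threads}.

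An infinite thread is \emph{good} if the largest priority occurring infinitely often on it is even. It is \emph{accepting} if it meets accepting states infinitely often. A thread has \emph{cost at most $N$} if, for each odd $p$, every stretch without a priority above $p$ contains at most $N$ occurrences of $p$. We use the same terms for paths in other graphs. An infinite path of finite cost is good, and there is a converse for finite graphs.

\begin{proposition}\label{pump}
If all infinite paths of a graph with $N$ vertices are good, then all its paths have cost at most $N$.
\end{proposition}
\begin{proof}
Otherwise a vertex of odd priority $p$ is repeated with no larger priority in between. Repeating this cycle gives a path that is not good. \qed
\end{proof}

\begin{lemma}[Thinning]\label{thin}
There is a number $\kappa$, polynomial in $|Q|+r$, and a procedure with a parameter $N\geq1$, with the following property. The procedure reads a layered graph $G$ whose layers are subsets of $Q$. On reading each layer and its incoming edges, it outputs a layer of at most $\kappa$ vertices and its incoming edges. The resulting graph $H$ over $Q$ satisfies:
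\begin{enumerate}
\item[(a)] Every vertex of $H$ is reachable from the first layer. Replacing vertices by their states maps threads of $H$ to threads of $G$ through the same layers.
\item[(b)] Every infinite thread of $H$ is good.
\item[(c)] If a thread of $G$ of cost at most $N$ leads from the first layer to $q\in L_j$, then a vertex in layer $j$ of $H$ carries $q$.
\item[(d)] If $G$ has an accepting thread of cost at most $N$ from its first layer, then $H$ has an accepting thread from its first layer.
\end{enumerate}
For fixed $Q$ and $r$, the procedure uses $O(\log N)$ bits of memory.
\end{lemma}

\begin{proof}
\emph{Normalization.} We may assume that every accepting thread of $G$ is good. To arrange this, add to each layer after the first the states $(q,e,b)$, where $q$ is in that layer, $e\le r$ is even and at least the priority of $q$, and $b\in\{0,1,2\}$. They inherit the priority of $q$. Over an edge $q\to q'$ add the edges $q\to(q',e,0)$ and $(q,e,b)\to(q',e,b')$. Here $b$ changes from $0$ to $1$ if $q'$ is accepting, from $1$ to $2$ if $q'$ has priority $e$, and from $2$ to $0$ always; otherwise it is unchanged. Declare exactly the states with $b=2$ accepting.

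Accepting threads of the new graph are good and project to accepting threads of the old one. Conversely, good accepting threads lift to accepting threads with the same priorities. So it suffices to treat the new graph and project the result. Let $n$ be the new number of states.

\medskip\noindent\emph{Scores.} Put $m=(N+1)^{r+1}$. For a state $q$ of priority $p$, let $u_q(t)=0$ if $q$ is accepting, and otherwise
\[
u_q(t)=(N+1)^p\bigl(\lfloor t/(N+1)^p\rfloor+(p\bmod 2)\bigr).
\]
In base $N+1$, this erases the digits below position $p$ and adds one at position $p$ if $p$ is odd. A \emph{score} is updated along a thread by applying $u_q$ on entering $q$. The functions $u_q$ are monotone, and we have:
\begin{enumerate}
\item[(i)] Along a thread of cost at most $N$, a score starting at $0$ stays below $m$, since no carry occurs. A score starting below $m$ stays below $2m$, since $u_q(m+t)\le m+u_q(t)$.
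\item[(ii)] An infinite thread with no accepting states and a bounded score is good. For if its largest recurring priority $p$ were odd, $\lfloor t/(N+1)^p\rfloor$ would eventually never decrease, and would increase infinitely often.
\end{enumerate}

A \emph{table} is a partial function $z$ from a layer of $G$ to $\{0,\dots,2m-1\}$. Its \emph{core} is $\{q: z(q)<m\}$. Its successor on the next layer is
\[
z^+(q')=\min\{u_{q'}(z(q)): q\in\dom z,\ q\to q'\},
\]
defined when this minimum exists and is below $2m$. Say that $z$ \emph{covers} $z'$ if $\dom z'\subseteq\dom z$ and $z\le z'$ on $\dom z'$. Taking successors preserves covering.

\medskip\noindent\emph{The procedure.} We maintain a tree in which siblings are ordered by age. Each node $v$ has two tables $x_v,y_v$. Initially there is only a root, with $x$ equal to $0$ on the first layer and $y$ empty. On reading a new layer, do the following.
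\begin{enumerate}
\item Replace every table by its successor. Then set $y_v(q)=0$ for all accepting $q\in\dom x_v$.
\item If $\dom y_v=\dom x_v\ne\emptyset$, the node $v$ \emph{flashes}: its proper descendants are deleted and $y_v$ is emptied.
\item Give each node $v$ a new youngest child $w$ with $x_w=y_v$ and $y_w$ empty.
\item The root \emph{owns} the core of its $x$-table. Any other node owns those states in the core of its $x$-table that its parent owns and that are in the core of no older sibling's $x$-table. Delete all nodes except the root that own nothing.
\end{enumerate}
By induction, $x_v$ covers $y_v$, and $y_v$ covers $x_w$ for each child $w$ of $v$. By step 2, the domains of the $x$-tables strictly decrease along each branch of the resulting tree, so its depth is less than $n$. Nodes at the same positive depth own disjoint non-empty sets. Hence there are at most $n^2$ nodes, and the memory bound follows.

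After step 4, output one vertex $(z,q)$ carrying $q$ for each table $z$ in the tree and each $q\in\dom z$. The first layer is obtained in the same way from the initial tree. Thus $\kappa=2n^3$ suffices. Join $(z,q)$ to $(z',q')$ in the next layer if $q\to q'$ in $G$ and one of the following holds:
\begin{description}
\item[(E1)] $q'$ is accepting;
\item[(E2)] $z$ and $z'$ are the same table of the same node, and $z'(q')=u_{q'}(z(q))$;
\item[(E3)] $z$ is a $y$-table and $z'$ is an $x$-table.
\end{description}

\noindent\emph{Proof of (a)--(c).} An entry of an existing table has an incoming edge by (E1) or (E2). An entry of a newborn node has one by (E1) or (E3). This gives (a). Accepting threads are good by normalization. Any other infinite thread eventually avoids accepting states. From then on it uses (E3) at most once, so it ends up in one table and is good by (ii). This gives (b). Property (c) follows from (i), using the root.

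\medskip\noindent\emph{Proof of (d).} Let $\rho=q_0q_1\dots$ be the given thread, and let $t_j<m$ be its score at layer $j$, starting from $0$. A table $z$ \emph{holds} $\rho$ at layer $j$ if $z(q_j)\le t_j$. Its successor then holds $\rho$ too. A node \emph{captures} $\rho$ if it is never deleted and owns $q_j$ for all large $j$. The root captures $\rho$.

We claim that if $v$ captures $\rho$ and flashes only finitely often, then a child of $v$ captures $\rho$. At a sufficiently late accepting state of $\rho$, the table $y_v$ holds $\rho$, and it does so forever after. Hence the $x$-tables of all children born later hold $\rho$. Now consider one of the finitely many earlier children $w$, and suppose it is never deleted. If some $q_j$ is in the core of $x_w$, then by (i) the thread stays in $\dom x_w$, and $x_w$ holds $\rho$ from the next accepting state on.

So after step 3 at a sufficiently late layer, the $x$-table of each child of $v$ either holds $\rho$ or never again has the current state of $\rho$ in its core. The youngest child is of the first kind. The oldest child of the first kind owns the current state of $\rho$ from now on, so step 4 never deletes it. Neither does step 2: the node $v$ no longer flashes, and a flash of a proper ancestor would delete $v$. This proves the claim.

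As the depth is bounded, some node $v$ flashes at infinitely many layers $j_1<j_2<\cdots$. Each state in $\dom x_v$ at layer $j_{i+1}$ was in $\dom y_v$ just before that flash. Trace its entry backwards through $y_v$. Since $y_v$ is empty at layer $j_i$, we meet an accepting state at a layer after $j_i$. From there, trace back through $x_v$ to layer $j_i$. This is a thread of $H$, whose last edge is given by (E1) or (E3). Thus every $x_v$-vertex at layer $j_{i+1}$ is reached from one at layer $j_i$ through an accepting state. K\"onig's lemma gives an accepting thread of $H$, and (a) extends it back to the first layer. \qed
\end{proof}

\subsection{The model-building game}\label{game}

Fix a formula $\phi$. List its subformulas $\Kh(\psi_i,\alpha_i)$ as $\chi_1,\dots,\chi_k$, and its subformulas $\A\alpha_i$ as $\chi_{k+1},\dots,\chi_l$. Introduce a letter $p_i$ for each $\chi_i$. By substituting these letters, we regard $\phi$ and the $\psi_i$ as Boolean formulas and the $\alpha_i$ as LTL formulas.

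We also introduce \emph{commands} $0,1,\dots,k,*$ and letters $c_0,\dots,c_k$, called \emph{flags}. Command $i\ge1$ stands for starting a witness of $\chi_i$, command $0$ for continuing the running witness, and $*$ for an arbitrary action. Flag $c_i$ with $i\geq 1$ says that the witness of $\chi_i$ would not stop at once. Flag $c_0$ says that the running witness does not stop now.

A \emph{label} is a valuation of the letters of $\phi$, the $p_i$ and the flags, together with the command just given (initially $*$). Its \emph{visible part} is the valuation of $p_1,\dots,p_k$ and the flags. A \emph{trace} is a non-empty finite or infinite sequence of labels. A trace is a \emph{call of $i$}, for $1\le i\le k$, in either of two cases:
\begin{itemize}
\item it is a single label without $c_i$;
\item its first label has $c_i$, its second has command $i$, all later ones have command $0$, and each label after the first has $c_0$ iff it is not the last.
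\end{itemize}
A trace is \emph{legal} if each of its suffixes $\tau$ satisfies:
\begin{description}
\item[(L1)] if $i>k$ and $\tau$ starts with $p_i$, then $\tau\vDash\alpha_i$;
\item[(L2)] if $i\le k$ and $\tau$ is a call of $i$ starting with $p_i\land\psi_i$, then $\tau\vDash\alpha_i$.
\end{description}
After a finite trace, command $i\geq1$ is \emph{guaranteed} if the last label satisfies $p_i\land\psi_i\land c_i$. Command $0$ is guaranteed if the last label has $c_0$ and was reached by a command that was guaranteed when it was given. Command $*$ is never guaranteed.

Legality is expressed by an LTL formula of polynomial size. By (S1) there is a deterministic automaton $D$, with doubly exponentially many states and exponentially many priorities, with two properties. Its state after a finite trace determines the last label, the guaranteed commands, and whether the trace is legal. An infinite trace is legal iff its sequence of states is good. We apply the words ``label'', ``guaranteed'' and ``legal'' to states accordingly.

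Let $B_i$ be a nondeterministic automaton of exponential size for the finite and infinite traces that violate $\alpha_i$. By adding a rejecting initial state with loops, we ensure that it has a run on every trace. Let $\kappa$ be large enough for Lemma~\ref{thin} over $D$ and over each $D\times B_i$, and put $\lambda=2\kappa+1$. This number is doubly exponential in $|\phi|$.

\begin{definition}[The game for $\phi$]
Builder constructs a layered graph over $D$. Each layer has at most $\lambda$ vertices, all carrying legal states with the same visible part. The first layer carries states reached by one-label traces, and one of its labels must satisfy $\phi$.

In each round Refuter makes a \emph{move}. This is a command, or a pair $(d,i)$ with $d\in D$ and $i>k$, which counts as the command $*$. Builder adds a layer, possibly empty. Every new vertex needs an incoming edge, and every new edge must be a transition of $D$ on a label with the given command.

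Before each round Refuter either continues the current \emph{task} or replaces it by a new one, opened in the current layer. There are three kinds.
\begin{description}
\item[(T1)] He selects a vertex $x$ and a command guaranteed at $x$, and plays that command. Builder must give $x$ a successor. The task lasts one round.
\item[(T2)] He selects $i>k$ and a vertex $x$ without $p_i$, carrying a state $d$. He plays $(d,i)$ in the first round of the task and $*$ in its later rounds.
\item[(T3)] He selects $i\le k$ such that the layer is non-empty and lacks $p_i$. Its vertices satisfying $\psi_i$ are the \emph{sources}. In each round he plays one of $0,\dots,k$ that is guaranteed at all current vertices reachable from the sources.
\end{description}
Refuter may end the play between rounds, also just after opening a task, and must do so if he cannot move. Builder wins if he obeys the rules and:
\begin{description}
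\item[(W1)] every infinite thread is good;
\item[(W2)] if a task (T2) goes on forever, the trace of some finite or infinite thread from $x$ violates $\alpha_i$;
\item[(W3)] if a task (T3) goes on forever or is open when the play ends, the trace of some thread from a source through all subsequent layers violates $\alpha_i$.
\end{description}
In the \emph{blind game}, Builder first fixes a function $f$ from finite sequences of moves to visible parts. Every vertex must have the visible part that $f$ assigns to the moves made so far.
\end{definition}

\subsection{From strategies to finite maps}

\begin{lemma}\label{sound}
If Builder wins the game with finite memory, then $\phi$ has a finite model. If he wins the blind game with finite memory, then $\phi$ has a finite blind model.
\end{lemma}

\begin{proof}
A \emph{situation} records Builder's memory, the current layer, the last move and edges, the open task, and the vertices reachable from its sources. Only finitely many situations arise under the winning strategy. The states of the map are the triples $(\nu,x,b)$, where $\nu$ is such a situation, $x$ is a vertex of its layer, and $b\in\{0,1\}$. The actions are the pairs $(a,e)$ of a move and a bit. Action $(a,e)$ leads from $(\nu,x,b)$ to $(\nu',x',b')$ iff
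\begin{itemize}
\item $\nu'$ can follow $\nu$ in a round with move $a$, and has an edge from $x$ to $x'$; and
\item $b=e$, or $a$ is a command guaranteed at $x$.
\end{itemize}
The initial states are those of the initial situation, and the valuation is read from the labels. The observation is $\nu$, or is constant in the blind case. The hidden bit allows every edge to occur in a run, but prevents the agent from relying on moves that are not guaranteed.

We record three facts. First, every run projects to a thread in a play that follows the strategy, so its trace is legal, by (W1) in the infinite case. Second, histories with the same view end with the same visible part; in the blind case this is ensured by $f$. Third, fix a play and a bit $e$ for each round. Then every thread from the first layer lifts to a run with the corresponding actions: choose each $b$ to match the next $e$. The last bit of a finite lift is arbitrary, and lifts of the same length have the same view.

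We show by induction on subformulas that $\chi_i$ holds at a history $h$ iff its last label has $p_i$. The lemma follows, since some initial label satisfies $\phi$.

\emph{Case $\chi_i=\A\alpha_i$.} If $p_i$ is present, use (L1). Otherwise take a play underlying $h$, and let Refuter open (T2) at the last vertex of $h$ and continue it forever. The thread given by (W2) lifts to an extension of $h$, by choosing each $e$ to match the current bit. This extension violates $\alpha_i$.

\emph{Case $\chi_i=\Kh(\psi_i,\alpha_i)$, with $p_i$ present.} Then $p_i$ is present at all $h'\sim h$. The flags depend only on the view, so the following is a plan: if $c_i$ is false, stop; otherwise do $(i,0)$, then do $(0,0)$ as long as $c_0$ is true, and then stop. From any $h'\sim h$ satisfying $\psi_i$, it uses only guaranteed commands. It is therefore strongly executable, by (T1). Its executions are calls of $i$, so they satisfy $\alpha_i$ by (L2).

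\emph{Case $\chi_i=\Kh(\psi_i,\alpha_i)$, with $p_i$ absent.} Suppose that $\pi$ is a witness. Take a play underlying $h$, with the bits $e$ used in $h$, and let Refuter open (T3). He maintains this invariant: the threads from the first layer through a source to the current layer lift to histories that follow $\pi$ from some $h'\sim h$ satisfying $\psi_i$. Such threads exist by (W3), and their lifts have a common view.

If $\pi$ prescribes $\halt$ at that view, Refuter ends the play. If it prescribes $(a,e)$, this action must be executable at each vertex reachable from the sources, even with last bit $1-e$. So $a$ is guaranteed at all these vertices. Refuter plays $a$, and we take $e$ as the bit of this round. Whether or not the play ends, (W3) yields an execution of $\pi$ that violates $\alpha_i$, a contradiction. \qed
\end{proof}

\subsection{From finite maps to strategies}

\begin{proposition}\label{regular}
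Every finite map can be replaced by a finite map with the same runs, views and true formulas, up to renaming, in which the following hold. The truth of each $\chi_i$ depends only on the last state. For $i\le k$ it depends only on the last observation $o$, and where $\chi_i$ is true it has a finite-memory witness $\pi_{i,o}$ that depends only on $i$, $o$ and what happens afterwards.
\end{proposition}
\begin{proof}
We use the subset construction of \cite{Rei84}. Write $[s]$ for the set of states with the same observation as $s$. Start from the pairs $(s,E\cap[s])$ with $s\in E$. Let $a$ lead from $(s,X)$ to $(t,R_a[X]\cap[t])$ whenever $(s,t)\in R_a$, and let $X$ be the observation at $(s,X)$. Runs and views correspond bijectively to the old ones, and $X$ is the set of last states of the old histories with the current view.

Suppose that the proper subformulas of $\chi_i$ depended only on the last state before the construction. Afterwards $\chi_i$ does too, and if $i\le k$ it depends only on $X$. Repeat the construction $l$ times. Finding a witness from a given observation is now a finite game of actions against observations. The agent loses iff some compatible run from a $\psi_i$-state gets stuck or is an execution violating $\alpha_i$. This condition is $\omega$-regular, so (S2) gives a finite-memory witness. \qed
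\end{proof}

\begin{lemma}\label{complete}
If $\phi$ has a finite model, Builder wins the game. If $\phi$ has a finite blind model, he wins the blind game.
\end{lemma}

\begin{proof}
Apply Proposition~\ref{regular} to the model, and let $\phi$ hold at $s_0$.

\medskip\noindent\emph{Configurations.} A \emph{configuration} $(s,\mu,d)$ consists of a state of the map, a running witness with its memory (or ``idle''), and a state of $D$. In its label, the letters of $\phi$ and the $p_i$ record what is true at $s$. Flag $c_i$, for $i\geq1$, is true iff $\chi_i$ holds and $\pi_{i,O(s)}$ does not stop at once. Flag $c_0$ is true iff $\mu$ prescribes an action. Initial configurations are idle and have $s\in E$. There are three kinds of steps.
\begin{itemize}
\item Command $i\ge1$ requires $c_i$. It starts $\pi_{i,O(s)}$ and performs its first action.
\item Command $0$ requires $c_0$. It performs the action prescribed by $\mu$.
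\item Command $*$ performs any action and makes the configuration idle.
\end{itemize}
A step moves to any successor under that action and updates the witness's memory. The component $d$ is the state of $D$ on the trace so far.

Let $\C$ be the finite graph of reachable configurations. A call of $i$ starting with $p_i\land\psi_i$ is an execution of a witness. Hence all paths from initial configurations have legal traces. By strong executability, every guaranteed command has a step. By Proposition~\ref{pump}, all paths of $\C$ have cost at most $N=|\C|$.

We also need a progress measure, as in \cite{Jur00}. To a finite path associate the vector whose entry at each odd $p$ counts the occurrences of $p$ before the first larger priority. Order these vectors lexicographically, with large priorities first. The \emph{rank} of a configuration is the greatest vector of a path starting there; it exists since all entries are at most $N$. Let $p$ be odd, and truncate ranks to the entries at $p$ and above. By prepending a step to a maximizing path, we see that a step from priority below $p$ does not increase the truncated rank, and a step from priority $p$ decreases it. Consequently:
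\begin{quote}
$(\dagger)$ Infinite paths of $\C$ remain good if, before each step, we may jump to a configuration with the same state of $D$ and no greater rank.
\end{quote}

\noindent\emph{The base of the graph.} Builder maintains a set $Z\subseteq\C$, at first the initial configurations with observation $O(s_0)$. In each round he selects an action and an observation. The new $Z$ consists of all configurations reached from $Z$ by a step with the given command, action and observation. Thus $Z$ corresponds to all histories with the current view. Its members have the same observation, the same $\mu$ and the same visible part. For commands other than $*$, the action is therefore determined.

Project the successive sets $Z$, and the selected steps between them, to $D$. This gives a layered graph $G$. Builder applies Lemma~\ref{thin} to $G$ with parameter $N$ and no accepting states, and plays the result. We call it the \emph{base}. By (a) and (c), the states in a base layer are exactly those occurring in $Z$. He adds further vertices according to the task.

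\medskip\noindent\emph{Tasks (T1) and (T2).} Let the selected vertex $x$ carry $d$. Among the members of $Z$ with state $d$, take one of least rank, breaking ties in a fixed way. For (T1), choose a step from it with the given command. For (T2), choose a path of $*$-steps from it whose trace violates $\alpha_i$, in a way that depends only on this configuration and $i$.

While the task lasts, Builder selects the actions and observations of this step or path. He represents it by a chain of extra vertices starting from $x$, one in each new layer. If a finite path for (T2) is exhausted and the task continues, he plays empty layers from then on, and no new task can be opened. This satisfies (T1) and (W2).

\medskip\noindent\emph{Task (T3).} Call a path of selected steps \emph{active} if it starts in a member of $Z$ that satisfies $\psi_i$ when the task is opened. Consider an auxiliary game. Refuter either stops or gives a command guaranteed at the current ends of all active paths. Builder selects an observation for which some active path continues. Builder wins if some active path lasting for the whole play violates $\alpha_i$.

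This is a finite game with an $\omega$-regular condition. A winning strategy for Refuter, with its commands translated into actions, would be a witness of $\chi_i$ at the current view. Since $\chi_i$ is false, Builder has a winning strategy by (S2). He uses it to select observations.

Form the product of $G$, from the opening of the task onwards, with $B_i$. Its first layer consists of the pairs $(d,q)$ where $d$ occurs in $Z$ and satisfies $\psi_i$, and $B_i$ can reach $q$ by reading the label of $d$. Priorities come from $D$, and accepting states from the B\"uchi condition of $B_i$. Builder thins this graph with parameter $N$, forgets the $B_i$-components, and adds the result to his play. He identifies each vertex of its first layer with a base vertex carrying the same state of $D$.

Active paths have cost at most $N$, and $B_i$ has a run on every trace. By (c), the state at the end of any active path is carried by a vertex reachable from the sources. So Refuter's moves are permitted in the auxiliary game. Suppose the task lasts for the rest of the play. Then some active path violates $\alpha_i$, and together with an accepting run of $B_i$ it is a thread of the product of cost at most $N$. If it is finite, (c) and (a) give a thread of the thinned graph that ends in the same final state of $B_i$. If it is infinite, (d) gives an accepting thread. In both cases the trace of the new thread violates $\alpha_i$, which proves (W3).

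\medskip\noindent\emph{The remaining conditions.} Each layer has at most $2\kappa+1$ vertices, all carrying states that occur in $Z$. Edges into the base come only from the base. Edges into a thinned product come from the base or from that product. Edges out of chain vertices lead only to chain vertices. Hence an infinite thread eventually stays in the base, in one thinned product, or among chain vertices. It is good by (b) in the first two cases and by $(\dagger)$ in the third. This proves (W1).

Finally, if the original model is blind, each view has at most one extension by a given action. The action Builder selects is determined by $Z$ and the command, or by the path chosen at the latest move $(d,i)$. That path depends only on $d$, $i$ and the set $Z$ at that time. So $Z$ is a function of the sequence of moves, and its visible part defines $f$. \qed
\end{proof}

\subsection{Decidability and complexity}

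The lower bound uses nested counters, as in \cite{VS85}, and checks hidden from the agent, as in \cite{Rei84}. It also uses the extra power of imposing a temporal formula on all finite prefixes, which was observed in \cite{BLTVW23}.

\begin{proposition}\label{hard}
Satisfiability on finite maps is 3EXPTIME-hard.
\end{proposition}

\begin{proof}
By \cite{CKS81}, it suffices to simulate an alternating machine $T$ using $2^{2^n}$ cells, with $n$ polynomial in the input length. We assume that all computations halt, that the initial configuration is existential, and that each non-halting configuration has two successors, numbered $0$ and $1$. The new symbol in a cell is determined by this choice and by the \emph{window} of three old symbols around the cell.

We encode a computation from position $1$ of a run onwards. A cell occupies a \emph{block} of $2^n$ positions. Each position carries an address bit $a$, a window and a choice. These form a symbol of a fixed alphabet $\Gamma$, whose members we represent by mutually exclusive Boolean formulas. The address bits of a block spell the number of the cell. A configuration ends with the block whose address bits are all $1$.

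We use further letters for two $n$-bit numbers $\mathit{idx}$ and $\mathit{ptr}$, two marks $m_1,m_2$, and a bit $o$. A finite run is \emph{prepared} if $\mathit{idx}=(j-1)\bmod 2^n$ at each position $j\ge1$ and $\mathit{ptr}$ is constant. Let $\beta$ say that the run is finite and that, if it is prepared, the following hold.
\begin{enumerate}
\item It consists of complete configurations, starts with the initial one at address $0$, and ends with the first halting one, which is accepting. Windows are constant on blocks and agree with adjacent windows and the tape boundaries. Choices are constant on configurations.
\item The address bits at index $\mathit{ptr}$ in consecutive blocks are related as in adding $1$ modulo $2^{2^n}$.
\item The choice in each universal configuration is the value of $o$ just before that configuration.
\item If one block is marked $m_1$ throughout, and a block of the next configuration is marked $m_2$ throughout, then the middle symbol of the latter is the one determined by the window and choice of the former.
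\end{enumerate}
These are LTL conditions of polynomial size. Block boundaries are read from $\mathit{idx}$. In condition 2, a bit changes at the next position with $\mathit{idx}=\mathit{ptr}$ iff all less significant bits of its block are $1$.

Write $L\xi$ for $\F(\last\land\xi)$, and let $i_1,\dots,i_n$ be the bits of $\mathit{idx}$. Put
\[
\theta=Lm_2\to\G\Bigl(m_1\land\bigwedge_{j\le n}(i_j\leftrightarrow Li_j)\to(a\leftrightarrow La)\Bigr).
\]
When imposed on all prefixes, $\theta$ says that an $m_1$-position and a later $m_2$-position with the same index have the same address bit. Consider the formula
\[
\K\A\theta\ \land\ \K\A\G\Bigl((\K o\lor\K\neg o)\land\bigwedge_{\sigma\in\Gamma}\Kh(\top,\X\sigma)\Bigr)\ \land\ \neg\Kh(\top,\beta).
\]

Suppose $T$ accepts, and the first two conjuncts hold. The agent can always read $o$ and write any symbol. She writes the accepting computation in which $o$ makes the universal choices, and then stops. Conditions 1--3 hold. By $\theta$, two blocks marked as in condition 4 have equal addresses, so that condition holds too. Hence $\Kh(\top,\beta)$ is true, and the formula has no model.

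Suppose $T$ rejects. Take as states the pairs $(v,J)$ of a valuation $v$ and a set $J$ of pairs (index, address bit). The set $J$ records the pairs seen with $m_1$ so far, including the present position. We exclude states where $m_2$ holds and $J$ contains the present index with the opposite bit. Initial states have an arbitrary valuation and record only that valuation. Action $\sigma$ leads to every state that satisfies $\sigma$ and has the correctly updated $J$. The agent observes only $o$. This finite map satisfies the first two conjuncts.

Assume that some plan witnesses $\Kh(\top,\beta)$. The word it writes depends only on the values of $o$. By considering prepared runs with all values of $\mathit{ptr}$, we see that this word satisfies conditions 1 and 3 and has correct addresses. Any two cells with equal addresses in consecutive configurations can be marked, so by condition 4 the word is an accepting computation. But the word up to the end of a configuration determines the next configuration, and $o$ can then be chosen freely. Since $T$ rejects, we can choose $o$ so that each universal configuration passes to a rejecting successor. This is a contradiction, so the formula has a finite model.

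The proposition follows since 3EXPTIME is closed under complement. \qed
\end{proof}

\begin{theorem}\label{main}
Satisfiability and validity on finite ability maps are 3EXPTIME-complete. Every formula with a finite model has one of at most triply exponential size.
\end{theorem}

\begin{proof}
Number the vertices in each layer from $1$ to $\lambda$. The game then has $2^{\poly(\lambda)}$ positions. We include in them the reachable pairs of a vertex and a state of $B_i$, so that (W3) can be checked when a play ends.

On infinite plays, failure of (W1) is recognized by a B\"uchi automaton with $\poly(\lambda)$ states, which guesses a thread and its largest recurring priority. The conjunction of (W2) and (W3) is recognized by another one of that size. It guesses either that infinitely many tasks are opened, or the last task together with a thread and a run of $B_i$. By (S1) and (S2), the game is solved in time $2^{\poly(\lambda)}$, with a winning strategy of that size. Now apply Lemmas~\ref{sound} and~\ref{complete}, noting that the map in Lemma~\ref{sound} then has size $2^{\poly(\lambda)}$. Hardness is Proposition~\ref{hard}. \qed
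\end{proof}

\begin{theorem}\label{blind}
Satisfiability and validity on finite blind ability maps are decidable.
\end{theorem}

\begin{proof}
The function $f$ labels the tree of sequences of moves. The labellings for which Builder wins are recognized by an alternating parity tree automaton. It plays the game, descends to the child named by each move, and checks Builder's answer against the label there. By (S3) we can decide whether such an $f$ exists. If so, one is generated by a finite automaton, and for that $f$ Builder wins with finite memory by (S2). Lemmas~\ref{sound} and~\ref{complete} complete the proof. \qed
\end{proof}

\subsection{The plans behind valid laws}

By a \emph{law} we mean a formula
\[
\K\A\theta\land\K\A\G(\chi_1\land\dots\land\chi_k)\to\Kh(\psi,\beta),
\qquad \chi_i=\Kh(\psi_i,\alpha_i),
\]
where $\theta,\psi,\beta,\psi_i,\alpha_i$ contain neither $\A$ nor $\Kh$. Its validity promises a plan in each map separately. In synthesis under assumptions \cite{ADMR18}, by contrast, one asks for a single plan that works in all environments. We show that a numerical parameter bridges this difference.

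An \emph{instance} of the law is a finite map, an initial state satisfying the premises, and a finite-state machine that implements witnesses of the $\chi_i$ at all subsequent views. The machine reads observations and commands, displays flags, and performs actions, as in the proof of Lemma~\ref{complete}. Such a machine exists by Proposition~\ref{regular}. The \emph{size} of the instance is the number of states of the map times that of the machine. A \emph{controller} sees only the flags, and outputs commands $0,\dots,k$ or $\halt$. Together with the machine, it defines a plan.

\begin{theorem}\label{uniform}
A law is valid on finite maps iff there is a controller with a parameter $N$, using $O(\log N)$ bits of memory, which witnesses $\Kh(\psi,\beta)$ in every instance of size at most $N$.
\end{theorem}

\begin{proof}
Such a controller clearly establishes validity. Conversely, assume that the law is valid on finite maps. Construct $D$ as in Section~\ref{game} for $\chi_1,\dots,\chi_k$, but let legality also require $\theta$ at the start and all $p_i$ throughout.

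Consider the game on $D$ in which one player gives guaranteed commands and the environment chooses the next label. The environment must keep all states legal and any infinite play good. Let $W$ be its winning region, and let $g$ be a memoryless strategy that wins from all of $W$. An instance itself supplies a winning strategy from every configuration it reaches. So in an instance of size at most $N$, paths along guaranteed commands stay in $W$. By Proposition~\ref{pump} they have cost at most $N|D|$.

A \emph{trial} is a path in $W$ along guaranteed commands, starting from the state of a one-label trace that satisfies $\psi$. Fix a sequence of flags and controller outputs. A trial compatible with it \emph{fails} if it reaches a state where the next command is not guaranteed, or if it continues forever or until $\halt$ and violates $\beta$.

Failing trials correspond to the accepting threads from the first layer of a layered graph $G$. To obtain $G$, take the product of $W$ with an automaton for $\neg\beta$ that has a run on every trace, and restrict it to the given flags and commands. Its first layer holds the possible starts of trials. Finite failures lead to an accepting sink of priority $0$, and no other thread survives $\halt$. Each new layer and its edges are determined by the latest flags and output.

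\medskip\noindent\emph{Claim.} For every $N'\geq1$, some controller admits no failing trial of cost at most $N'$.

If there are no trials, this is clear. Otherwise take the scores of Lemma~\ref{thin} for $D$ and $N'$, with no accepting states, and the corresponding bound $m$. Define a finite map with states $(d,t)$, where $d\in W$ and either $t<m$ or $t=\infty$. Its initial states are the $(d,0)$ with $d$ reached by a one-label trace. The agent observes the flags. The actions available at $(d,t)$ are the commands guaranteed at $d$. Command $a$ leads to $(g(d,a),\infty)$. If $t$ is finite, it also leads to $(d',u_{d'}(t))$ for every $a$-successor $d'\in W$ with $u_{d'}(t)<m$.

Every infinite run has a bounded score or eventually follows $g$. Hence all runs are legal, and the premises hold at every initial state, with the call of $i$ as a witness of $\chi_i$. By validity, there is a witness of $\Kh(\psi,\beta)$ for each initial observation. Every trial of cost at most $N'$ is represented by a run, by (i). These witnesses therefore form the required controller, and the claim is proved.

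\medskip
Now consider one more game. The environment supplies flags, and also builds a graph $H$ with at most $\kappa$ vertices per layer, related to $G$ as in Lemma~\ref{thin}(a). Here $\kappa$ is the bound of that lemma for $G$. The controller supplies its outputs. The environment wins if all infinite threads of $H$ are good and one is accepting.

Suppose the environment wins. By (S2) it does so with finite memory. Apply Proposition~\ref{pump} to the graph of reachable combinations of a position, a memory state and a vertex of $H$. It gives a single bound $N'$ on the cost of all threads in all plays of this strategy. So every controller admits a failing trial of cost at most $N'$, contrary to the claim.

Hence the controller has a finite-memory winning strategy. Given $N$, run this strategy on the real flags and on the graph $H$ that Lemma~\ref{thin} produces with parameter $N|D|$. This takes $O(\log N)$ bits. All infinite threads of $H$ are good, so none is accepting. By (d), no trial of cost at most $N|D|$ fails. In an instance of size at most $N$, every command given along a run from a $\psi$-state is therefore guaranteed, and every execution satisfies $\beta$. \qed
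\end{proof}

The parameter cannot be dropped. Consider the law with premise $\K\A\G\,\Kh(\top,\F p)$ and conclusion $\Kh(\top,\F p\land\F\last)$. On the finite submaps $\{0,\dots,n\}$ of the left map in Example~\ref{ex}, use the witness that never stops. The flags are then the same for all $n$, but the controller must wait at least $n$ steps.

\section{Conclusions and future work}

We have extended the single-agent logic of ``knowing how'' to conditional and non-terminating plans, temporal goals and nested knowledge, and have decided it on finite maps. Three points stand out.
\begin{itemize}
\item Finiteness validates new principles of know-how, and validity on finite maps is decidable although the finite model property fails.
\item To refute all plans, it is enough to keep boundedly many possibilities open at a time. The bound depends on the formula alone.
\item For unnested laws, the derived know-how is compositional and needs little memory. The number of states of the derived plan is polynomial in the size of the instance, with a degree that depends on the law.
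\end{itemize}

Several questions remain. We have not given a Hilbert-style system, and it would be good to find axioms that isolate the principle of waiting long enough. We have not determined the exact complexity on blind maps. We also do not know whether Theorem~\ref{uniform} extends to nested premises, where an agent may learn something from finding that she does \emph{not} know how to do something. Finally, our game relies on there being one agent's view to follow, and several agents with different observations would require a further idea.

\end{document}
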